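# Mutual Exclusion for Three or More $\ell_p$ Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

Tramèr and Boneh exhibited a task in dimension $d$ on which $\ell_\infty$ and $\ell_1$ perturbations are *mutually exclusive*: no classifier beats guessing on average against the two. Yet each alone can be resisted at $\Theta(\sqrt d)$ times its budget. We call this factor the *gap*, and determine how large it can be for more than two norms, on balanced binary tasks.

For $\ell_\infty$, $\ell_2$ and $\ell_1$, the largest gap at which all three pairs can be nearly exclusive is $\Theta(d^{1/8})$ for independent Gaussian features, $\Theta(d^{1/6})$ for arbitrary independent features (given the label), and $\Theta(d^{1/4})$ in general. These bounds come from a criterion that determines the best gap for any $n\le d/2$ given $\ell_p$-balls, up to a factor $O(n^2)$, whenever that gap exceeds a constant. At a large constant gap, the maximum number of pairwise exclusive norms is $\Theta(\sqrt{\log d})$ for independent Gaussian features and $\Theta(\log d)$ in general. Our main tool is a sharp interpolation theorem. For independent features, if all classifiers are close to guessing at $\ell_1$-radius $\epsilon_1$ and at $\ell_\infty$-radius $\epsilon_\infty$, then all have constant error at $\ell_2$-radius $O(\epsilon_1^{2/3}\epsilon_\infty^{1/3})$.

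## 1 Introduction

A classifier that resists one kind of adversarial perturbation often fails against another. Tramèr and Boneh [13] showed that the data itself can force this failure. On a task of Tsipras et al. [14], one feature survives $\ell_\infty$ attacks, a separate group of features survives $\ell_1$ attacks, and each attack can reverse the features that survive the other. As a result, no classifier has average accuracy above $1/2$ against the two.

That theorem concerns a pair of norms. Defenses are commonly evaluated against three [4, 8, 13], and some aim at every $\ell_p$-norm at once [3]. We therefore ask:

> *How many $\ell_p$ perturbation types can exclude one another, and how small can their budgets be?*

We measure smallness by the *gap*: the factor by which each budget can be enlarged while a classifier dedicated to that type stays accurate. The example in [13] has gap $\Theta(\sqrt d)$. This is optimal for two norms, and the optimum is the same for Gaussian tasks as for arbitrary ones.

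With a third norm, the answer depends on the statistical model. The table gives the optimal gap for $\ell_\infty,\ell_2,\ell_1$ on balanced binary tasks. "Exactly" means that every pair of types forces average error $1/2$. "Nearly" means that every pair forces $1/2-\delta$, for a fixed small $\delta$.

| Features, given the label | Exactly exclusive | Nearly exclusive |
|---|---|---|
| Independent Gaussian | $\Theta(d^{1/8})$ | $\Theta(d^{1/8})$ |
| Independent | $\Theta(d^{1/8})$ | $\Theta(d^{1/6})$ |
| Arbitrary | $\Theta(d^{1/4})$ | $\Theta(d^{1/4})$ |

All six entries follow from one criterion, which applies to any list of norms and radii (Theorem 1). We also find the optimal gap for $n$ norms with equally spaced values of $1/p$, with constants independent of $n$ (Theorem 2). This gives the largest number of norms that can be pairwise exclusive (Corollary 3).

The least expected entry is $d^{1/6}$. Hölder's inequality suggests that a task which is hopeless at radii $\epsilon_1$ and $\epsilon_\infty$ should be vulnerable at $\ell_2$-radius about $\sqrt{\epsilon_1\epsilon_\infty}$. This is true for independent Gaussian features, but we show that it fails for other independent features. A weaker inequality survives, with radius $\epsilon_1^{2/3}\epsilon_\infty^{1/3}$, and it is sharp (Theorem 4 and Corollary 5). To prove it, we splice a sparse attack and a dense attack into a single new attack.

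## 2 Limits to Mutual Exclusion

Earlier trade-off theorems treat two perturbation types. Besides [13], which also discusses dual pairs of norms, Khoury and Hadfield-Menell [7] compare $\ell_2$ with $\ell_\infty$ on concentric spheres. Demontis et al. [5] study dual norms for linear models, and Rowe et al. [11] study the composition of $\ell_\infty$ and spatial attacks. We know of no earlier bounds on mutual exclusion among three or more norms.

Croce and Hein [3] compute the largest $\ell_p$-ball in the convex hull of an $\ell_1$-ball and an $\ell_\infty$-ball. For $p=2$ its radius is about $\sqrt{\epsilon_1\epsilon_\infty}$. Their result transfers the *robustness* of a locally linear classifier to intermediate norms. Our interpolation theorem transfers the *vulnerability* of all classifiers.

We use the link between adversarial risk and optimal transport developed by Bhagoji et al. [2] and by Pydi and Jog [10]. Barni and Tondi [1] and Yu [16] analyze related transport problems for i.i.d. features, with a fixed feature distribution and a single cost. We compare different costs, and our feature distributions may depend on the coordinate and on $d$.

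### 2.1 Adversarial Risk and the Gap

A *task* is a distribution of pairs $(x,y)$, with $x\in\mathbb R^d$ and $y$ uniform in $\{-1,+1\}$. For a Borel classifier $f$ and compact perturbation sets $S,S'$, define, as in [13],

$$\mathcal R_{\rm adv}(f;S)=\Pr[\exists z\in S: f(x+z)\ne y],\qquad \mathcal R^{\rm avg}_{\rm adv}(f;S,S')=\tfrac12\big(\mathcal R_{\rm adv}(f;S)+\mathcal R_{\rm adv}(f;S')\big).$$

Let $B_p$ be the unit $\ell_p$-ball. We consider $n\ge2$ types $S_i=\epsilon_iB_{p_i}$, with $\epsilon_i>0$ and $\infty\ge p_1>\dots>p_n\ge1$. Fix $\delta\in(0,0.01]$. The letters $c,C$ denote positive constants that may change between statements. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $\delta$.

The types are **nearly exclusive with gap $K$** on a task if:

1. $\mathcal R^{\rm avg}_{\rm adv}(f;S_i,S_j)\ge\frac12-\delta$ for all $i\ne j$ and all classifiers $f$;
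2. for each $i$, some classifier $f_i$ has $\mathcal R_{\rm adv}(f_i;KS_i)\le\delta$.

They are **exactly exclusive** if the first condition holds with $1/2$ in place of $1/2-\delta$.

A task has *independent features* if the coordinates of $x$ are independent given $y$. It has *independent Gaussian features* if $x\sim\mathcal N(y\mu,\Sigma)$ with $\Sigma$ diagonal and positive definite. A *setting* is a family of tasks together with one of the two meanings of "exclusive". We assign each setting a number $\theta$:

| Features | Exactly | Nearly |
|---|---|---|
| Independent Gaussian | $\theta=1$ | $\theta=1$ |
| Independent | $\theta=1$ | $\theta=1/2$ |
| Arbitrary | $\theta=0$ | $\theta=0$ |

Theorem 1 of [13] belongs to the exact setting with independent features.

### 2.2 A Criterion for Mutual Exclusion

Let $h_i(s)=\epsilon_is^{-1/p_i}$. This is how far type $i$ can shift each of $s$ features. Call the types **$(K,\theta)$-separated** if for every $l$ there are reals $a_l,b_l\in[1,d]$ such that

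$$h_k(a_l)\ge Kh_l(a_l)\ \text{ for all }k>l,\qquad h_j(b_l)\ge Kh_l(b_l)\ \text{ for all }j<l,\qquad a_l\ge b_l^{\theta}. \tag{1}$$

Thus all sparser types overpower type $l$ on $a_l$ features, and all denser types overpower it on $b_l$ features. The setting only controls how far $a_l$ may fall below $b_l$.

**Theorem 1.** *Fix one of the six settings and let $K\ge1$.*

*(a) If $S_1,\dots,S_n$ are exclusive with gap $CK$ on some task, then they are $(K,\theta)$-separated.*

*(b) If they are $(K,\theta)$-separated and $d\ge2n$, then they are exclusive with gap $cK/n^2$ on some task.*

The proof is in Appendix A. For $\ell_\infty,\ell_2,\ell_1$, index the radii by their norms. For $K\geq1$, condition (1) then becomes

$$K\le\min\left\{\frac{\epsilon_2}{\epsilon_\infty},\ \frac{\epsilon_1}{\epsilon_2},\ \frac{\sqrt d\,\epsilon_\infty}{\epsilon_2},\ \frac{\sqrt d\,\epsilon_2}{\epsilon_1},\ \frac{(\epsilon_1\epsilon_\infty^{\theta})^{1/(1+\theta)}}{\epsilon_2}\right\}.$$

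The first four terms say that no ball is close to containing another. The last is a constraint on the triple.

### 2.3 The Gap Shrinks with the Number of Types

**Theorem 2.** *Fix a setting, let $1/p_i=(i-1)/(n-1)$, and put*

$$\kappa=\frac1{2(n-1)(1+\theta+\dots+\theta^{n-2})}.$$

*Some radii and some task in dimension $d$ make the $n$ types exclusive with gap $c\,d^{\kappa}$. None make them exclusive with gap above $C\,d^{\kappa}$. For $\theta\in\{0,1\}$, this upper bound holds for every choice of $n$ norms.*

For $n=2$ the gap is $\Theta(\sqrt d)$ in every setting. For $n=3$ we obtain the table in the introduction. For large $n$, the exponent $\kappa$ is about $1/(2n^2)$, $1/(4n)$ and $1/(2n)$ for $\theta=1$, $1/2$ and $0$ respectively.

**Corollary 3.** *Let $K\ge C$ and $d\ge K^8$. The largest number of $\ell_p$-balls that are exclusive with gap $K$ on some task is $\Theta\big(\sqrt{\log d/\log K}\big)$ if $\theta=1$, and $\Theta(\log d/\log K)$ if $\theta\in\{0,1/2\}$.*

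Both results are proved in Appendix B. For independent features, allowing any fixed small tolerance below $1/2$ thus squares the order of the number of conflicting norms.

### 2.4 Vulnerability Interpolates Between Norms

The constraint $a_l\ge b_l^\theta$ comes from the next theorem, proved in Appendix C.

**Theorem 4.** *Consider a task in a setting with $\theta\in\{1/2,1\}$. Let $1\le p<r<q\le\infty$, $L>0$, $s\ge1$ and $b=s^{1/\theta}$. Define*

$$U_p=LB_r\cup Ls^{1/p-1/r}B_p,\qquad U_q=LB_r\cup Lb^{1/q-1/r}B_q .$$

*Suppose that every classifier has risk at least $0.49$ against $U_p$ and against $U_q$ (at least $1/2$ in an exact setting). Then every classifier has risk at least $0.07$ against $10^6LB_r$.*

**Corollary 5.** *Consider tasks with independent features on which every classifier has risk at least $0.49$ against $\epsilon_1B_1$ and against $\epsilon_\infty B_\infty$, where $\epsilon_1\ge\epsilon_\infty$. Put $L=\epsilon_1^{2/3}\epsilon_\infty^{1/3}$.*

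*On each such task, every classifier has risk at least $0.07$ against $CLB_2$. If $d\ge(\epsilon_1/\epsilon_\infty)^{4/3}$, then on some such task a classifier has risk at most $\delta$ against $cLB_2$.*

## 3 New Tasks and Attacks

**Features that survive a single norm.** Our tasks contain one block of features per perturbation type. Each block resists its own type, and every other type can reverse it. This extends the scheme of [13], which has two blocks. The new difficulty is that a block for an intermediate norm must yield to both sparser and denser attacks.

A *$\xi$-flip* is a perturbation $z=z(x,y)$ such that, given $y$, the law of $x+z$ is within total variation $\xi$ of the law of inputs with label $-y$.

**Lemma 6.** *Fix a setting. Let $r\in[1,\infty]$, $\xi>0$ and $a,b\ge1$ with $a\ge b^\theta$, where $b=1$ if $r=\infty$. The setting contains a task with at most $a+b$ features (at most $b$ if $\theta>0$) such that:*

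1. *Some classifier has risk at most $\delta$ against $B_r$.*
2. *For each $p\ne r$ there is a $\xi$-flip with $\mathbb E[\|z\|_p\mid y]\le Cs^{1/p-1/r}$, where $s=a$ for $p<r$ and $s=b$ for $p>r$.*

*In the exact settings these are $0$-flips, and the norm bound holds for every input.*

The proof is in Appendix D. For $\theta=1$ we use about $b$ Gaussians with equal means. For $\theta=0$ we write the label as a product of two signs, as in secret sharing, and store one sign sparsely and the other densely.

For $\theta=1/2$, each of about $b$ features lies in a random tooth of a long comb, and the label shifts it slightly within that tooth. A dense attack undoes the shift. A sparse attack moves only the roughly $a$ features at the ends of the teeth, carrying them across to the neighboring teeth. A classifier can read the label when a signal of order $a$ exceeds noise of order $\sqrt b$.

**Splicing two attacks.** To show that combs are optimal, we view attacks as approximate couplings of the two classes. For a law $\gamma$ on pairs $(x,x')$ with marginals $\gamma^+,\gamma^-$, define its *defect* relative to $P,Q$ as

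$$\operatorname{Def}(\gamma)=\mathrm{KL}(\gamma^+\|P)+\mathrm{KL}(\gamma^-\|Q).$$

**Lemma 7.** *Let $P,Q$ be finitely supported product distributions on $\mathbb R^d$. Let $1\le r<\infty$, $L>0$, and let $a,M$ be positive integers. Let $\rho,\pi$ be laws on $\operatorname{supp}P\times\operatorname{supp}Q$ such that:*

1. *Under $\rho$, one can always delete at most $a$ coordinates of $x-x'$ to leave $\ell_r$-norm at most $L$.*
2. *Under $\pi$, every set of at most $a^2$ coordinates of $x-x'$ always has $\ell_r$-norm at most $L$.*

*Then there is a law $\gamma$ with*

$$\mathbb E_\gamma\|x-x'\|_r^r\le(4+2M)L^r,\qquad \operatorname{Def}(\gamma)\le8\operatorname{Def}(\rho)+8\operatorname{Def}(\pi)+8/M .$$

The proof, in Appendix E, replaces each of the $a$ long moves of $\rho$ by a chain of moves from $\pi$. Such a chain can be arbitrarily long, so we fade it out over about $a$ steps. This uses about $a^2$ moves in total and changes the marginals too little to be detected.

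Several ingredients are classical. The chains are alternating paths, as in matching theory. Conditioning on an event and then splitting relative entropy over coordinates is Marton's method [9]. The fact that about $a$ changes can hide among $a^2$ features is familiar from the square-root law of steganography [6].

## 4 Discussion and Open Problems

The two-norm example of [13] is extremal, even though its distribution is very simple. From three norms on, independent Gaussian models understate the possible conflict by a polynomial factor in $d$. Dropping Gaussianity raises the exponent for near exclusion, and dropping independence raises it again.

Our results concern the worst task in each family. The constants are large and unoptimized, so the bounds give no numerical predictions for image datasets. We do not know whether the factor $n^2$ in Theorem 1(b) can always be removed, as it is in Theorem 2. It would also be interesting to know whether natural models of weak dependence lead to values of $\theta$ between $0$ and $1/2$.

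## References

[1] M. Barni and B. Tondi. Source distinguishability under distortion-limited attack: an optimal transport perspective. arXiv:1407.3704, 2014.

[2] A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. NeurIPS, 2019.

[3] F. Croce and M. Hein. Provable robustness against all adversarial $l_p$-perturbations for $p\ge1$. ICLR, 2020.

[4] F. Croce and M. Hein. Adversarial robustness against multiple and single $l_p$-threat models via quick fine-tuning of robust classifiers. ICML, 2022.

[5] A. Demontis, P. Russu, B. Biggio, G. Fumera, and F. Roli. On security and sparsity of linear classifiers for adversarial settings. S+SSPR, 2016.

[6] A. D. Ker. A capacity result for batch steganography. IEEE Signal Processing Letters, 2007.

[7] M. Khoury and D. Hadfield-Menell. On the geometry of adversarial examples. arXiv:1811.00525, 2018.

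[8] P. Maini, E. Wong, and J. Z. Kolter. Adversarial robustness against the union of multiple perturbation models. ICML, 2020.

[9] K. Marton. A simple proof of the blowing-up lemma. IEEE Transactions on Information Theory, 1986.

[10] M. S. Pydi and V. Jog. The many faces of adversarial risk. arXiv:2201.08956, 2022.

[11] L. Rowe, B. Thérien, K. Czarnecki, and H. Zhang. A closer look at robustness to L-infinity and spatial perturbations and their composition. arXiv:2210.02577, 2022.

[12] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[13] F. Tramèr and D. Boneh. Adversarial training and robustness for multiple perturbations. NeurIPS, 2019. arXiv:1904.13000.

[14] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. ICLR, 2019.

[15] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

[16] L. Yu. Asymptotics for Strassen's optimal transport problem. arXiv:1912.02051, 2019.

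## A Proof of Theorem 1 (Criterion for mutual exclusion)

This appendix uses Theorem 4 and Lemma 6, whose proofs do not depend on it.

### A.1 Necessity

Suppose the types are exclusive with gap $10^6K$, and fix $l$. No other ball $S_i$ lies in $KS_l$, since otherwise $f_l$ would have risk at most $\delta$ against both $S_i$ and $S_l$.

For $k>l$, this implies $h_k(1)\ge Kh_l(1)$. The ratio $h_k/h_l$ is decreasing, so the values in $[1,d]$ that satisfy the first condition of (1) form a nonempty interval $[1,a_l]$.

For $j<l$, Hölder's inequality gives $S_j\subseteq\epsilon_jd^{1/p_l-1/p_j}B_{p_l}$, and hence $h_j(d)\ge Kh_l(d)$. The ratio $h_j/h_l$ is increasing, so the values that satisfy the second condition form a nonempty interval $[b_l,d]$.

Suppose that $a_l<b_l^\theta$. Then $\theta>0$. Choose $s\in(a_l,b_l^\theta)$ and let $b=s^{1/\theta}<b_l$. Both lie in $[1,d]$, so there are $j<l<k$ with

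$$h_k(s)<Kh_l(s),\qquad h_j(b)<Kh_l(b).$$

Take $(p,r,q)=(p_k,p_l,p_j)$ and $L=K\epsilon_l$ in Theorem 4. These inequalities give $S_k\cup S_l\subseteq U_p$ and $S_j\cup S_l\subseteq U_q$. Risk against a union is at least the average risk, so the theorem applies. It gives $\mathcal R_{\rm adv}(f_l;10^6KS_l)\ge0.07>\delta$, a contradiction. ∎

### A.2 Sufficiency

**Claim 8.** *Let $a_l,b_l\in[1,d/(2n)]$ satisfy $a_l\ge b_l^\theta$ for all $l$, and put*

$$\Lambda=\max_j\left(\sum_{l<j}\frac{h_l(a_l)}{h_j(a_l)}+\sum_{l>j}\frac{h_l(b_l)}{h_j(b_l)}\right).$$

*Then the types are exclusive with gap $c/\Lambda$ on some task of the setting.*

*Proof.* Since $b_1$ does not occur in $\Lambda$, we may take $b_1=1$. Let $G=\delta/(2C\Lambda)$, with $C$ from Lemma 6. Block $l$ is the task of that lemma for $(r,a,b)=(p_l,a_l,b_l)$ and $\xi=\delta/(2n)$, scaled by $G\epsilon_l$. Draw the blocks independently given $y$. They use at most $d$ coordinates. Fill the others with independent $\mathcal N(0,1)$ noise. The classifier for block $l$ has risk at most $\delta$ against $GS_l$.

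The $\ell_{p_j}$-flip of a block $l\ne j$ has expected norm at most

$$CG\epsilon_ls^{1/p_j-1/p_l}=CG\epsilon_j\,h_l(s)/h_j(s),$$

where $s=a_l$ if $l<j$ and $s=b_l$ if $l>j$. Flipping any collection of blocks other than block $j$ therefore has expected $\ell_{p_j}$-norm at most $\delta\epsilon_j/2$. By Markov's inequality it exceeds the budget with probability at most $\delta/2$, and in that event the attack does nothing. So type $j$ can reverse any such collection, up to total variation $\delta$.

Fix $i\ne j$. Let $\mathcal D_i$ be the task in which block $i$ is drawn with label $y$ and all other blocks with label $-y$. Type $i$ approximately produces $\mathcal D_i$ by flipping every block except $i$. Type $j$ approximately produces $\mathcal D_i$ with its label negated, by flipping only block $i$. The errors of any classifier on these two tasks sum to $1$. Hence its risks against $S_i$ and $S_j$ sum to at least $1-2\delta$.

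In the exact settings, the flips are exact and never exceed the budget, so the sum is at least $1$. ∎

To prove Theorem 1(b), replace each $a_l$ and $b_l$ in (1) by its minimum with $d/(2n)$. This preserves $a_l\ge b_l^\theta$ and changes each ratio $h_l/h_j$ by a factor at most $2n$. Thus $\Lambda\le2n^2/K$, and Claim 8 applies. ∎

## B Proofs of Theorem 2 and Corollary 3 (Optimal gaps)

**Upper bound.** A gap below $10^6$ already satisfies the bound. By Theorem 1(a), it remains to bound $K\ge1$ for $(K,\theta)$-separated types. Let $g_l=1/p_{l+1}-1/p_l$. Multiplying

$$h_{l+1}(a_l)\ge Kh_l(a_l)\quad\text{and}\quad h_l(b_{l+1})\ge Kh_{l+1}(b_{l+1})$$

gives $(b_{l+1}/a_l)^{g_l}\ge K^2$. Therefore

$$\ln b_{l+1}\ge\theta\ln b_l+\frac{2\ln K}{g_l}.\tag{2}$$

If every $g_l$ equals $1/(n-1)$, iterating (2) from $b_1\ge1$ to $b_n\le d$ yields $K\le d^\kappa$.

For arbitrary norms we have $\sum_lg_l\le1$. When $\theta=0$, apply (2) to an index with $g_l\le1/(n-1)$. When $\theta=1$, sum (2) over $l$ and use $\sum_l1/g_l\ge(n-1)^2$. Both cases give $K\le d^\kappa$.

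**Lower bound.** Let $K=(d/(2n))^\kappa$. Since $\kappa\le1/(2(n-1))$ and $2n\le4^{n-1}$, we have $K\ge d^\kappa/2$.

If $K<2$, a constant gap suffices. Take all $\epsilon_i=1$, one feature $\mathcal N(y,\sigma^2)$ with small $\sigma$, and independent Gaussian noise elsewhere. Every type can cancel the signal, so the types are exactly exclusive with gap $1/2$.

If $K\ge2$, let $u=K^{n-1}$ and $a_1=b_1=\epsilon_1=1$, and define

$$b_{l+1}=u^2a_l,\qquad a_{l+1}=b_{l+1}^\theta,\qquad \epsilon_{l+1}=\epsilon_l(ua_l)^{1/(n-1)}.$$

The sequences $a_l$ and $b_l$ are nondecreasing, with $a_l\le b_l\le b_n=K^{1/\kappa}=d/(2n)$. Also

$$h_{i+1}(s)/h_i(s)=(ua_i/s)^{1/(n-1)}.$$

This ratio is at least $K$ when $s=a_l$ and $i\ge l$. It is at most $1/K$ when $s=b_l$ and $i<l$. So the term of $\Lambda$ indexed by $l$ and $j$ is at most $K^{-|l-j|}$, and $\Lambda\le2/(K-1)\le4/K$. Claim 8 gives gap $c\,d^\kappa$. ∎

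**Proof of Corollary 3.** Two balls for the same norm are nested, so they cannot be exclusive with gap at least $1$. We may thus assume that the norms are distinct. Put $t=\log d/\log K\ge8$, and take $K$ large relative to the constants of Theorem 2.

For $\theta\in\{0,1\}$, gap $K$ requires $d^\kappa\ge\sqrt K$. The case $\theta=0$ covers all tasks and gives $n-1\le t$. The case $\theta=1$ gives $(n-1)^2\le t$.

Conversely, gap $K$ is attained whenever $d^\kappa\ge K^2$. For $\theta\le1/2$ we have $\kappa\ge1/(4(n-1))$, so $n-1=\lfloor t/8\rfloor$ works. For $\theta=1$, take $n-1=\lfloor\sqrt t/2\rfloor$. ∎

## C Proofs of Theorem 4 and Corollary 5 (Interpolation)

Let $P,Q$ be the laws of $x$ given $y=+1$ and $y=-1$. Put $\tau=Ls^{-1/r}$. Write $z_J$ for the vector $z$ with its coordinates outside $J$ set to zero.

**Claim 9.**

*(a) If $z\in\operatorname{conv}U_q$, then $\|z_J\|_r\le L\max\{1,|J|/b\}$ for every $J$.*

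*(b) Every $z\in\operatorname{conv}U_p$ can be written as $u+v$, where $\|u\|_r\le L$, $\|v\|_1\le s\tau$, and $v$ has at most $s$ nonzero entries.*

*Proof.* Both properties survive taking a convex combination with a point of $LB_r$. So it suffices to consider the other ball in each union.

For (a), Hölder's inequality gives $\|z_J\|_r\le L(|J|/b)^{1/r-1/q}$.

For (b), we have $\|z\|_p^p\le s\tau^p$. Let $v$ consist of the entries larger than $\tau$ in absolute value. There are at most $s$ of them, and $\|v\|_1\le\tau^{1-p}\|z\|_p^p\le s\tau$. The rest satisfy $\|u\|_r^r\le\tau^{r-p}\|z\|_p^p\le L^r$. ∎

We use the following form of Strassen's theorem [15, Theorem 1.27]. For compact symmetric $W$, the maximum of $\Pr[x-x'\in W]$ over couplings of $P$ and $Q$ is attained, and equals

$$1-\sup_{A\text{ closed}}\big(P(A)-Q(A+W)\big).$$

The next claim is the standard link with adversarial risk [2, 10].

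**Claim 10.**

*(a) If every classifier has risk at least $\alpha$ against a compact set $U$, then some coupling of $P,Q$ has $\Pr[x-x'\in U-U]\ge2\alpha$.*

*(b) For every law $\gamma$ on pairs, every classifier $f$ and every $t>0$,*

$$2\mathcal R_{\rm adv}(f;tB_r)\ge\Pr_\gamma[\|x-x'\|_r\le2t]-\sqrt{\operatorname{Def}(\gamma)}.$$

*Proof.* (a) For closed $A$, the classifier that outputs $+1$ exactly on $A+U$ has risk at most $\frac12\big(1-P(A)+Q(A+U-U)\big)$. Apply Strassen's theorem with $W=U-U$.

(b) If $\|x-x'\|_r\le2t$, the midpoint is a successful attack on $x$ or on $x'$. Replacing the marginals of $\gamma$ by $P$ and $Q$ costs at most the sum of two total variation distances. By Pinsker's inequality, this sum is at most $\sqrt{\operatorname{Def}(\gamma)}$. ∎

### C.1 Independent Gaussian features

Here $b=s$. Let $E=\{e:e^\top\Sigma^{-1}e\le1\}$, and let $U$ be $U_p$ or $U_q$. If $\mu\notin\operatorname{conv}U+E$, a separating hyperplane gives $w$ with

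$$w^\top\mu>\max_{z\in U}w^\top z+\sqrt{w^\top\Sigma w}.$$

The classifier $\operatorname{sign}(w^\top x)$ then has risk at most $\Phi(-1)<0.49$, where $\Phi$ is the standard normal distribution function. This contradicts the hypothesis.

Hence $\mu=z+e=u+v+e'$, with $z\in\operatorname{conv}U_q$, $e,e'\in E$, and $u,v$ as in Claim 9(b). Let $J$ be the support of $v$. Then

$$\mu=(z_J+u_{J^c})+(e_J+e'_{J^c}).$$

The first summand has $\ell_r$-norm at most $2L$. Since $\Sigma$ is diagonal, the second lies in $\sqrt2E$. An attack that subtracts $y$ times the first summand leaves a Gaussian task with Bayes error at least $\Phi(-\sqrt2)>0.07$.

### C.2 Independent features, exact setting

Again $b=s$. Define two nonnegative convex functions on $\mathbb R$:

$$\chi(t)=(|t|-4\tau)_+^r,\qquad \psi(t)=\inf_{v\in\mathbb R}\big(|t-v|^r+(4\tau)^{r-1}|v|\big).$$

They satisfy

$$(|t|/2)^r\le\chi(t)+\psi(t).\tag{3}$$

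For $|t|\ge8\tau$, the term $\chi(t)$ suffices. For $|t|<8\tau$, the term $\psi(t)$ suffices, because one of $|t-v|$ and $|v|$ is at least $|t|/2$.

Let $z\in U_q-U_q$. By Claim 9(a), any $\lceil s\rceil\le2s$ coordinates of $z$ have norm at most $4L$. So fewer than $s$ coordinates exceed $4\tau$ in absolute value, and $\sum_i\chi(z_i)\le(4L)^r$.

For $z\in U_p-U_p$, Claim 9(b) gives

$$\sum_i\psi(z_i)\le(2L)^r+(4\tau)^{r-1}\cdot2s\tau\le(4L)^r.$$

By Claim 10(a), one coupling of $P,Q$ has its difference in $U_q-U_q$ almost surely, and another has it in $U_p-U_p$ almost surely.

On the line, the quantile coupling minimizes the expectation of every nonnegative convex function of the difference, whenever the minimum is finite [12, Theorem 2.9]. Since $P,Q$ are products, the product of the coordinatewise quantile couplings is a coupling of $P,Q$. It satisfies both of the bounds above in expectation. By (3), it has $\mathbb E\|x-x'\|_r^r\le2(8L)^r$.

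Thus $\|x-x'\|_r\le32L$ with probability at least $1/2$. Claim 10(b) gives risk at least $1/4$ against $16LB_r$.

### C.3 Independent features, near setting

Here $b=s^2$. Round each coordinate to a finite grid, by a rule that does not depend on the label. Choose the grid so that, under each label, the input moves by at most $L$ in $\ell_r$ except with probability $10^{-4}$. The rounded laws $\hat P,\hat Q$ are finitely supported products. Defects below are relative to them.

Let $U$ be $U_p$ or $U_q$. Rounding the coupling of Claim 10(a) gives a coupling of $\hat P,\hat Q$ whose difference lies in $U-U+2LB_r$ with probability at least $0.9798$. Condition on this event. Call the result $\rho$ for $U_p$ and $\pi$ for $U_q$. Their marginals have densities at most $1/0.9798$, so

$$\operatorname{Def}(\rho),\ \operatorname{Def}(\pi)\le2\ln(1/0.9798)<0.041.$$

Let $a=\lfloor2s\rfloor$ and use Claim 9. Under $\rho$, deleting at most $a$ coordinates of the difference leaves norm at most $4L$. Under $\pi$, any set of at most $a^2\le4b$ coordinates has norm at most $10L$.

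Lemma 7, applied with $10L$ and $M=400$, gives $\gamma$ with

$$\mathbb E_\gamma\|x-x'\|_r^r\le804(10L)^r,\qquad\operatorname{Def}(\gamma)\le0.676<0.83^2.$$

By Markov's inequality, $\|x-x'\|_r\le10^6L$ with probability at least $0.99$. By Claim 10(b), every classifier has risk at least $0.08$ on the rounded task at radius $5\cdot10^5L$.

An attack on the original task can first perform the rounding. This adds $L$ to the radius and loses at most $10^{-4}$ in risk. Theorem 4 follows. ∎

### C.4 Proof of Corollary 5

Take $(p,r,q)=(1,2,\infty)$, $\theta=1/2$ and $s=(\epsilon_1/\epsilon_\infty)^{2/3}$. Then $L\sqrt s=\epsilon_1$ and $L/s=\epsilon_\infty$, so Theorem 4 gives the first statement.

For the second, use Lemma 6 with $r=2$, $a=s$, $b=s^2$ and $\xi=\delta$. Scale the task by $cL$ and pad it with independent noise. For small $c$, the $\ell_1$-flip and the $\ell_\infty$-flip each exceed their budget with probability at most $\delta$. Flipping only the positive examples brings the two classes within total variation $2\delta$. This forces risk at least $1/2-\delta\ge0.49$. ∎

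## D Proof of Lemma 6 (Features that survive a single norm)

A perturbation in $B_r$ changes the average of $m$ features by at most $m^{-1/r}$. Let $m=\lfloor b\rfloor\ge b/2$ and $C_0=4/\sqrt\delta$.

**Case 1: $\theta=0$.** Let $m'=\lfloor a\rfloor$, and let $u$ be a uniform sign independent of $y$. Use $m'$ features equal to $2u(m')^{-1/r}$ and $m$ features equal to $2uy\,m^{-1/r}$. The product of the signs of the two averages equals $y$ under every perturbation in $B_r$.

Negating either group is a $0$-flip. For $p<r$, negate the first group, at cost at most $4a^{1/p-1/r}$. For $p>r$, negate the second, at cost at most $8b^{1/p-1/r}$.

**Case 2: $\theta>0$ and $b\le C_0a$.** This includes every instance with $\theta=1$. Use $m$ independent features $\mathcal N(2y\,m^{-1/r},\sigma^2)$. For small $\sigma$, the sign of their average has risk at most $\delta$ against $B_r$.

Subtracting $4y\,m^{-1/r}$ from each feature is a $0$-flip of norm $4m^{1/p-1/r}$. This is at most $4C_0a^{1/p-1/r}$ for $p<r$, and at most $8b^{1/p-1/r}$ for $p>r$.

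**Case 3: $\theta=1/2$ and $b>C_0a$.** Here $r<\infty$. Define

$$T=\Big\lfloor\frac b{C_0a}\Big\rfloor,\qquad A=\frac mT,\qquad\eta=m^{-1/r},\qquad\lambda=A^{-1/r},\qquad W=T\eta+\lambda.$$

We have $T\ge1$ and $A\le2C_0a$. Since $b\le a^2$, we also have $T^2\le b/C_0^2\le\delta m/8$.

The *teeth* are the intervals $[kW,kW+T\eta]$ for $k\in\mathbb Z$. Consecutive teeth are at distance $\lambda$. The $m$ features are

$$x_i=WZ_i+\eta\Big(I_i+\frac{1+y}2\Big),$$

where $Z_i$ is uniform on $\{1,\dots,H\}$ with $H=\lceil m/\xi\rceil$, and $I_i$ is uniform on $\{0,\dots,T-1\}$. These variables are independent of each other and of $y$.

*Dense flip.* Subtracting $y\eta$ from every feature is a $0$-flip. For $p>r$ its norm is $m^{1/p-1/r}\le2b^{1/p-1/r}$.

*Sparse flip.* If $y=+1$, add $\lambda$ to each feature at the right end of a tooth. If $y=-1$, subtract $\lambda$ from each feature at the left end of a tooth. Each feature now has the law for the opposite label, except for one displaced atom of mass $1/(TH)$. So this is a $\xi$-flip.

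The expected number of moved features is $A$. By Jensen's inequality, the expected norm for $p<r$ is at most

$$A^{1/p}\lambda=A^{1/p-1/r}\le2C_0a^{1/p-1/r}.$$

*Robust classifier.* Let $\omega:\mathbb R\to[-1,1]$ increase linearly from $-1$ to $1$ on each tooth. Between teeth, let it take its value at the nearest point of a tooth, breaking ties to the left. Given $y$, each $\omega(x_i)$ has mean $y/T$ and variance at most $1$. So $Y=y\sum_i\omega(x_i)$ has mean $A$ and variance at most $m$.

Let $\|z\|_r\le1/12$. At most $(6\lambda)^{-r}\le A/6$ coordinates have $|z_i|\ge\lambda/2$. Together they change $Y$ by at most $A/3$. All other coordinates keep their nearest tooth, so together they change $Y$ by at most

$$\frac{2\|z\|_1}{T\eta}\le\frac{2m^{1-1/r}}{12T\eta}=\frac A6.$$

Thus $\operatorname{sign}\sum_i\omega(x_i)$ resists $\frac1{12}B_r$ whenever $Y>A/2$. By Chebyshev's inequality, its risk is at most $4m/A^2=4T^2/m\le\delta$. Scaling the task by $12$ completes the proof. ∎

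## E Proof of Lemma 7 (Splicing two attacks)

Let $\varphi(t)=t\ln t-t+1$ for $t\ge0$. This function is convex and nonnegative.

**Claim 11.** *For $t\ge0$ and $|\zeta|\le1$, we have $\varphi(t(1+\zeta))\le4\varphi(t)+2t\zeta^2$.*

*Proof.* Expanding gives

$$\varphi(t(1+\zeta))=(1+\zeta)\varphi(t)+\zeta(t-1)+t\varphi(1+\zeta).$$

The inequalities $1-1/u\le\ln u\le u-1$ imply $\varphi(1+\zeta)\le\zeta^2$ and $\varphi(t)\ge(\sqrt t-1)^2$. Since $t-1=2\sqrt t(\sqrt t-1)-(\sqrt t-1)^2$, we get $|\zeta(t-1)|\le t\zeta^2+2\varphi(t)$. Adding the three terms proves the claim. ∎

We may assume that $\rho$ and $\pi$ have rational probabilities. Indeed, they can be approximated by rational laws with the same supports. The conclusion passes to a subsequential limit, because cost and defect are continuous on the compact set of laws on $\operatorname{supp}P\times\operatorname{supp}Q$. So let each of $\rho,\pi$ be uniform over a list of $N$ pairs, with repetitions allowed.

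**The graphs.** Write $P_i,Q_i,\rho_i,\pi_i$ for the marginals on coordinate $i$. For each $i$, form a bipartite multigraph $G_i$ whose left and right vertices are disjoint copies of $\operatorname{supp}P_i$ and $\operatorname{supp}Q_i$. Each pair $(x,x')$ in the list for $\rho$ contributes a *red* edge $e=(x_i,x_i')$, of length $|e|=|x_i-x_i'|$. Each pair in the list for $\pi$ contributes a *blue* edge in the same way.

*Mark* the red edges that correspond to the coordinates deleted in hypothesis 1. There are at most $aN$ marked edges in all the graphs together. Summing over all the graphs,

$$\sum_{e\text{ red, unmarked}}|e|^r\le NL^r,\qquad\sum_{e\text{ blue}}\Big(|e|^r-\frac{L^r}{a^2}\Big)_+\le NL^r.\tag{4}$$

For the second bound, hypothesis 2 implies that each pair has fewer than $a^2$ coordinates with $|x_i-x'_i|^r>L^r/a^2$, and that these contribute at most $L^r$.

**The weights.** At each vertex, form as many disjoint pairs as possible, each consisting of one incident blue edge and one incident red edge. Call these pairs *links*. An edge belongs to at most one link at each of its two endpoints. So the links arrange the edges into paths and cycles.

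Let $\operatorname{dist}(e)$ be the least number of links between $e$ and a marked edge, or $\infty$ if none can be reached. Put $R=Ma$ and

$$w(e)=\big(1-\operatorname{dist}(e)/R\big)_+.$$

Each marked edge accounts for total weight at most $1+2\sum_{j=1}^{R-1}(1-j/R)=R$. It also accounts for at most $2R$ links across which $w$ changes, and each change is at most $1/R$. Therefore

$$\frac1N\sum_ew(e)\le Ma^2,\qquad\frac1N\sum_{\text{links }(e,e')}\big(w(e)-w(e')\big)^2\le\frac2M.\tag{5}$$

**The new law.** Let $\tilde\gamma_i$ give mass $w(e)/N$ to each blue edge of $G_i$ and mass $(1-w(e))/N$ to each red edge. Put $w_i=\frac1N\sum_{e\in G_i}w(e)$. The total mass $m_i$ of $\tilde\gamma_i$ is at least $1-w_i$. Define

$$\gamma_i=\begin{cases}\tilde\gamma_i/m_i&\text{if }w_i\le1/2,\\ \pi_i&\text{otherwise,}\end{cases}\qquad\gamma=\bigotimes_i\gamma_i .$$

**Its cost.** In both cases, every edge has probability at most $2/N$, marked edges have probability zero, and the blue edges of $G_i$ have total probability at most $2w_i$. By (4) and (5),

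$$\mathbb E_\gamma\|x-x'\|_r^r\le2L^r+2L^r+\frac{L^r}{a^2}\sum_i2w_i\le(4+2M)L^r.$$

**Its defect.** For a vertex $v$ of $G_i$, let $F(v)>0$ be its probability under $P_i$ or $Q_i$, according to its side. Let $\pi(v)$ and $\rho(v)$ be its blue and red degrees divided by $N$. There are $N\min\{\pi(v),\rho(v)\}$ links at $v$.

A link with blue edge $e$ and red edge $e'$ contributes $(1+w(e)-w(e'))/N$ to the mass of $\tilde\gamma_i$ at $v$. Each edge that is unlinked at $v$ contributes between $0$ and $1/N$. The mass at $v$ is thus $\nu(v)+D(v)$, where $\nu(v)$ lies between $\pi(v)$ and $\rho(v)$, and

$$D(v)=\frac1N\sum_{\text{links }(e,e')\text{ at }v}\big(w(e)-w(e')\big).$$

There are at most $N\nu(v)$ links at $v$, so $|D(v)|\le\nu(v)$. The Cauchy–Schwarz inequality and (5) give

$$\sum_i\sum_{v\in G_i}\frac{D(v)^2}{\nu(v)}\le\frac2M,\tag{6}$$

where $0/0$ is read as $0$.

Apply Claim 11 with $t=\nu/F$ and $\zeta=D/\nu$. Since $\varphi$ is convex and nonnegative, at every vertex we obtain

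$$F\varphi\Big(\frac{\nu+D}F\Big)\le4F\varphi\Big(\frac\pi F\Big)+4F\varphi\Big(\frac\rho F\Big)+\frac{2D^2}\nu .$$

Suppose $w_i\le1/2$, and sum this over the vertices of $G_i$. With defects taken relative to $P_i,Q_i$, the left side sums to $m_i\operatorname{Def}(\gamma_i)+2\varphi(m_i)$, which is at least $\operatorname{Def}(\gamma_i)/2$. Hence

$$\operatorname{Def}(\gamma_i)\le8\operatorname{Def}(\pi_i)+8\operatorname{Def}(\rho_i)+4\sum_{v\in G_i}\frac{D(v)^2}{\nu(v)}.\tag{7}$$

If $w_i>1/2$, then $\gamma_i=\pi_i$ and (7) is immediate.

Finally, relative entropy with respect to a product measure is at least the sum of the coordinatewise relative entropies, with equality for product laws. Summing (7) over $i$ and using (6) gives

$$\operatorname{Def}(\gamma)\le8\operatorname{Def}(\pi)+8\operatorname{Def}(\rho)+8/M. \qquad∎$$
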